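\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\begin{center}
{\bf\large The price of symmetry -- optimal total support\\ of invariant orthonormal bases of periodic splines}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The dyadic orthonormalization of the $B$-splines, known as the splinet, keeps the mirror symmetry of equally spaced knots and has a logarithmic total support. We determine what further symmetry costs. The setting is that of periodic splines of a fixed degree $k\ge1$ over $n=\nu2^N$ equally spaced knots, with $\nu$ fixed and $N$ large, and supports are measured relative to the whole circle. Among the orthonormal bases that are invariant, up to signs, under a group of $m$ rotations with $n/m$ even, the least total support is of order $\log n+\sqrt m$. In particular, two splines living on $O(\sqrt n)$ knot intervals generate an orthonormal basis by even shifts. Disconnected supports are essential for this. If a reflection is also required, the least total support is of order $\log n+\sqrt m+m^2/n$, for every $m$ dividing $n$. Mirror symmetry thus starts to affect the rate at $m\approx n^{2/3}$. The obstruction is arithmetic: the coefficients of such a basis cannot lie in a number field of small degree.
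\end{abstract}

{\small
{\bf keywords:} Periodic splines, splinets, orthogonalization, symmetry, sparse sums of squares.

{\bf AMS:} 65D07, 65F25, 41A15, 11J87
}

\section{Introduction}

Over equally spaced knots, the $B$-splines are local and they are permuted by every symmetry of the knots. One would like an orthonormalization to keep both properties. Liu, Nassar and Podg\'orski \cite{LNP} measure locality by the total support of a basis, that is, the sum of the lengths of the supports divided by the length of the domain. For $n$ knots, the one-sided and two-sided Gram--Schmidt methods \cite{Mason,Redd} give a total support of order $n$. The {\it splinet} of \cite{LNP} reduces it to order $\log n$, and it respects the only symmetry that an interval has, the reflection in the midpoint.

On a circle, there are $n$ rotations and $n$ reflections of the knots, and the two properties compete. The periodic splinet \cite{NP} has the total support $k\log_2(2n/k)$ for splines of degree $k$ over $n=k2^N$ knots, but it keeps only a bounded number of symmetries. L\"owdin's orthonormalization \cite{Lowdin} keeps all of them and gives up locality. A direct combination of the two methods keeps $m$ rotations and $m$ reflections with the total support $O(\log n+m)$.

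We show that this rate can be improved and we find the optimal one. Fix $k\ge1$ and an odd $\nu$, and let $n=\nu2^N$ be large, which includes the fully dyadic case of \cite{LNP,NP}. For a group $G$ of symmetries that contains exactly $m$ rotations, the least total support of a $G$-invariant orthonormal basis is of order
\begin{equation}\label{eq:main}
\begin{cases}
\log n+\sqrt m, &\text{if $G$ has no reflection and $n/m$ is even,}\\
\log n+\sqrt m+m^2/n, &\text{if $G$ has a reflection.}
\end{cases}
\end{equation}
For $n=2^N$ this covers every group except the group of all $n$ rotations, which we leave open. It follows that the logarithmic rate of the splinet is compatible with $O(\log^2n)$ symmetries and no more. At the other extreme, invariance under the shift by two knots costs $\sqrt n$, and one additional reflection raises the cost to $n$.

We know of no earlier bounds on the total support in terms of the symmetry group. The closest results concern the existence of bases with bounded supports. For one-dimensional lattice models such bases exist exactly when the orthogonal projection is banded \cite{SHR}, and for splines they have been obtained by enlarging the space \cite{DGH}. Without symmetry, the dyadic method is a form of nested dissection, see \cite{KPW}.

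Our construction rests on writing the reciprocal of the Gram symbol, restricted to the $m$th roots of unity, as a sum of two squared moduli of polynomials with $O(\sqrt m)$ terms. Sparse sums of squares on cyclic groups are studied in \cite{FSP}, where the represented function is itself sparse and the number of squares is unrestricted. Our bound $m^2/n$ rests on the fact that a reflection forces $m/4$ independent square roots into the coefficients of a basis. Several tools are borrowed. The halving step is the filter construction of Daubechies \cite{Dau} with displaced zeros, as in \cite{Mic,VBU}. The term $\log n$ is bounded from below by the interleaving argument used for partial sums \cite{PD}. The use of the degree of a number field in lower bounds comes from algebraic complexity, see \cite{SS}, and perfect squares are excluded from a power sum by the method of Corvaja and Zannier \cite{CZ}.

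Section~\ref{sec:basics} fixes the notation. The constructions are described in Section~\ref{sec:constr}. Section~\ref{sec:eff} contains the lower bounds and the precise form of \eqref{eq:main}. The proofs are collected in Section~\ref{sec:proofs}.

\section{Basics on the periodic $B$-splines}\label{sec:basics}

The facts on splines recalled here can be found in \cite{Schoenberg,Schumaker}.

\subsection{Supports and symmetries}

Let $k\ge1$ and $n>2k+1$. The knots are the integer points of the circle $\mathbb R/n\mathbb Z$, and the intervals $I_j=[j,j+1]$ are called {\it cells}. A spline of degree $k$ (of order $k$ in the terminology of \cite{LNP}) is a real $C^{k-1}$ function that is a polynomial of degree at most $k$ on each cell. The splines form an $n$-dimensional subspace of $L_2$ with the basis $B_j(t)=B_0(t-j)$, where the $B$-spline $B_j$ has the support $[j,j+k+1]$.

For $f=\sum_jp_jB_j$ put $\mathbf p_j(f)=(p_{j-k},\dots,p_j)^\top$. By the local linear independence of the $B$-splines,
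\begin{equation}\label{eq:local}
I_j\subset\operatorname{supp}f\iff \mathbf p_j(f)\ne\mathbf 0 .
\end{equation}
We write $\|f\|_0$ for the number of cells in the support of $f$. The (relative) {\it total support} of a basis $\mathcal F$ is
$$
\sigma(\mathcal F)=\frac1n\sum_{f\in\mathcal F}\|f\|_0 .
$$
Let $\mathbf H$ be the Gram matrix of the $B$-splines and let the columns of $\mathbf P$ hold the coefficients of the elements of $\mathcal F$. Orthonormality means that $\mathbf P^\top\mathbf H\mathbf P=\mathbf I$ or, equivalently, $\mathbf P\mathbf P^\top=\mathbf H^{-1}$. By \eqref{eq:local}, the number of non-zero entries of $\mathbf P$ lies between $n\sigma(\mathcal F)/(k+1)$ and $n\sigma(\mathcal F)$.

The symmetries of the knots are the rotations $t\mapsto t+j$ and the reflections $t\mapsto j-t$, $j\in\mathbb Z$. They act isometrically on the splines and permute the $B$-splines. For $m$ dividing $n$, let $C_m$ be the group of the rotations by the multiples of $L=n/m$, and let $D_m$ stand for any group generated by $C_m$ and a reflection. Every group of symmetries is of one of these two forms.

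\begin{definition}
A basis $\mathcal F$ is $G$-invariant if $\gamma f\in\mathcal F$ or $-\gamma f\in\mathcal F$ for all $\gamma\in G$ and $f\in\mathcal F$. The least total support of a $G$-invariant orthonormal basis is denoted by $\sigma_*(G)$.
\end{definition}

L\"owdin's method multiplies a basis by the inverse square root of its Gram matrix. If $G$ permutes the input, then it permutes the output. Thus $\sigma_*(G)$ is well defined and at most $n$, and it does not decrease when $G$ is enlarged.

\subsection{The Gram matrix}

The matrix $\mathbf H$ is a rational circulant. Its eigenvalues are $h(x)$, $x^n=1$, where
\begin{equation}\label{eq:h}
h(x)=\frac1{(2k+1)!}\prod_{j=1}^k\frac{(1-\lambda_jx)(1-\lambda_j/x)}{|\lambda_j|},\qquad -1<\lambda_1<\dots<\lambda_k<0 .
\end{equation}
The Euler--Frobenius polynomial $(2k+1)!\,x^kh(x)$ is monic, with integer coefficients and constant term one. Hence its $2k$ roots, which form the set $\Lambda=\{\lambda_j^{\pm1}\}$, are totally real algebraic units.

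For a Laurent polynomial $A$ let $A^*(z)=\overline{A(1/\bar z)}$. We use the Fej\'er--Riesz theorem in the following form. A Laurent polynomial with exponents in $[-r,r]$ that is positive on the unit circle equals $KK^*$ for a unique polynomial $K$ with $K(0)>0$ and no zeros in the closed unit disc. The degree of $K$ is at most $r$, and $K$ has real coefficients if $KK^*$ does.

If $L$ divides $n$ and $Z$ is the shift by $L$, we put
$$
[f,f']_L(z)=\sum_{j=0}^{n/L-1}\langle f,Z^jf'\rangle z^j,\qquad z^{n/L}=1 .
$$
The splines $Z^jf$ are orthonormal exactly when $[f,f]_L=1$, and orthogonal to all $Z^jf'$ exactly when $[f,f']_L=0$. For real Laurent polynomials $u,v$, and with $2L$ dividing $n$ in the second formula,
\begin{equation}\label{eq:bracket}
[u(Z)f,v(Z)f']_L=uv^*[f,f']_L,\qquad
[f,f']_{2L}(z^2)=\frac{[f,f']_L(z)+[f,f']_L(-z)}2 .
\end{equation}

\section{Invariant orthogonalizations}\label{sec:constr}

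\subsection{Simple symmetrization of a splinet}\label{subsec:simple}

We need a version of the dyadic algorithm of \cite{LNP} for a run of $r$ consecutive $B$-splines on an arc. If $r\le k+1$, apply the Gram--Schmidt method. Otherwise set aside $k$ central $B$-splines. This leaves two non-empty runs of length at most $r/2$ whose supports have no common cell. Orthonormalize them recursively, and then treat the $k$ central splines by the Gram--Schmidt method.

In the resulting basis, each cell lies in at most $k\log_2r+k+1$ supports. The recursion ends with at least $r/(2k+1)$ short runs, so at least that many elements satisfy $\|f\|_0\le2k+1$.

Now let $G=D_m$ and $L=n/m\ge2k+4$. The fixed points of the reflections in $G$ cut the circle into $2m$ {\it mirror arcs} of length $L/2$, which $G$ permutes simply transitively.

\begin{description}
\item[\sc Step 1.] Orthonormalize as above the run of the $B$-splines supported in one mirror arc. Its length is $r\ge L/2-k-1$.
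\item[\sc Step 2.] Carry the outcome to all mirror arcs by $G$. Let $\mathcal W$ be the orthogonal complement of these splines in the spline space and $\Pi$ the orthogonal projection onto $\mathcal W$.
\item[\sc Step 3.] At most $k+1$ $B$-splines cross each of the $2m$ fixed points. Their images under $\Pi$ form a basis of $\mathcal W$ permuted by $G$. Apply L\"owdin's method to it.
\end{description}
The outcome is $D_m$-invariant, so
\begin{equation}\label{eq:simple}
\sigma_*(C_m)\le\sigma_*(D_m)\le k\log_2n+(k+1)(2m+1).
\end{equation}
The term linear in $m$ comes from Step 3. We will see in Proposition~\ref{prop:sqrt} that it can be lowered only by using disconnected supports.

\subsection{Rotations -- a block and a comb}\label{subsec:comb}

The construction has two ingredients. The first splits off locally supported orthonormal splines until a single generator per period remains.

\begin{proposition}\label{prop:half}
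Let $\rho(z)=\prod_{j=1}^k(1-\mu_jz)$, where the $\mu_j$ are distinct and lie all in $(0,1)$ or all in $(-1,0)$, and let $q=\rho\rho^*$. There is a real polynomial $u$ of degree less than $k$ such that
$$
(quu^*)(z)+(quu^*)(-z)=2 .
$$
\end{proposition}

To orthonormalize the shifts of the remaining generator, one would divide by $\rho$, and $1/\rho$ has a dense expansion. However, for $m=ab$ and $z^m=1$,
$$
\frac{1-\mu^m}{1-\mu z}=\sum_{i=0}^{a-1}(\mu z)^i\cdot\sum_{j=0}^{b-1}(\mu z)^{aj},
$$
which is the product of a {\it block} of $a$ consecutive powers and a {\it comb} of $b$ equally spaced ones. The second ingredient produces such products as cross terms in $|\text{block}+\text{comb}|^2$ and absorbs the other terms in a single additional square.

\begin{proposition}\label{prop:two}
For $k\ge1$ and $0<\theta<1$ there is $a_0=a_0(k,\theta)$ with the following property. Let $\rho(z)=\prod_{j=1}^k(1-\mu_jz)$ with distinct non-zero $\mu_j\in[-\theta,\theta]$, let $m=ab$ with integers $a\ge a_0$, $b\ge1$, and put $E_r=a\mathbb Z+\{0,\dots,r-1\}$. Then there are real polynomials $\alpha$ and $\beta$ such that
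$$
|\alpha(z)|^2+|\beta(z)|^2=\frac1{|\rho(z)|^2}\qquad\text{whenever } z^m=1 .
$$
The exponents of $\alpha$ lie in $\{0,\dots,a-1\}\cup E_k$, those of $\beta$ in $E_k$, and those of $\rho\alpha$ and $\rho\beta$ in $E_{2k}$.
\end{proposition}

Let $n=Lm$ with $L=2^s$, $s\ge1$, and let $m=ab$ with $a\ge a_0(k,|\lambda_1|)$. Put $\rho_l(z)=\prod_j(1-\lambda_j^{2^l}z)$ and $q_l=\rho_l\rho_l^*$.

\begin{description}
\item[\sc Step 1.] Let $\phi_0$ be the positive multiple of $B_0$ for which $[\phi_0,\phi_0]_1=q_0$.
\item[\sc Step 2.] For $l=0,\dots,s-1$, take $u_l$ from Proposition~\ref{prop:half} for $\rho_l$ and put $v_l(z)=z^{2k-1}(q_lu_l^*)(-z)$. With $Z_l$ denoting the shift by $2^l$, define
$$
\psi_{l+1}=u_l(Z_l)\phi_l,\qquad \phi_{l+1}=v_l(Z_l)\phi_l .
$$
\item[\sc Step 3.] Take $\alpha,\beta$ from Proposition~\ref{prop:two} for $\rho=\rho_s$. With $Z=Z_s$, $\phi=\phi_s$ and $\psi=Z^{2k-1}\psi_s$, define
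$$
f_1=\alpha(Z)\phi-(\rho\beta)^*(Z)\psi,\qquad f_2=\beta(Z)\phi+(\rho\alpha)^*(Z)\psi .
$$
\item[\sc Step 4.] Return the shifts of $f_1,f_2$ by the multiples of $L$, together with the shifts of $\psi_l$ by the multiples of $2^l$, $1\le l<s$.
\end{description}

\begin{proposition}\label{prop:rot}
The output $\mathcal F$ is a $C_m$-invariant orthonormal basis and
$$
\sigma(\mathcal F)\le(2k-1)(s-1)+a+8kb .
$$
If $m=\nu2^j$ is at least some $m_0(k,\nu)$, one can choose $a$ and $b$ so that $a+8kb\le6\sqrt{km}$.
\end{proposition}

For $s=1$ we have $\sigma(\mathcal F)=(\|f_1\|_0+\|f_2\|_0)/2$, which gives the following.

\begin{corollary}
For fixed $k,\nu$ and all large $n=\nu2^N$ there are splines $f_1,f_2$ with $\|f_1\|_0+\|f_2\|_0\le9\sqrt{kn}$ whose even shifts form an orthonormal basis.
\end{corollary}

\subsection{Rotations and reflections}

The basis above and its mirror image, both divided by $\sqrt2$, form a $D_m$-invariant Parseval frame with small supports. To recover a basis, we project the frame onto $\mathcal W$ and remove its redundancy by Naimark's dilation. The dilation is dense, but it needs only $O(m)$ extra dimensions, and these can be supplied by the shortest elements of a splinet.

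\begin{proposition}\label{prop:dih}
Let $n=2^sm$ with $s\ge0$ and $m=\nu2^j$. Then
$$
\sigma_*(D_m)=O\big(\log n+\sqrt m+m^2/n\big),
$$
with a constant depending only on $k$ and $\nu$.
\end{proposition}

\section{Efficiency of invariant bases}\label{sec:eff}

\subsection{Lower bounds}

Each of the three terms in \eqref{eq:main} has its own cause. The first is present without any symmetry.

\begin{proposition}\label{prop:log}
If $2^N$ divides $n$, then every orthonormal basis satisfies
$$
\sigma(\mathcal F)\ge\frac{k+1}2\,\big(N-4^k-2k\big).
$$
\end{proposition}

The second arises because almost every pair of cells must meet a common support, while the rotations replicate each long support.

\begin{proposition}\label{prop:sqrt}
Let $n\ge4^{k+2}$ and let $m\ge2$ be a power of two dividing $n$. Every $C_m$-invariant orthonormal basis satisfies
$$
\sigma(\mathcal F)\ge\tfrac12\sqrt{(k+1)m}.
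$$
If all its elements have connected supports, then $\sigma(\mathcal F)\ge m/16$.
\end{proposition}

The third term is absent for Parseval frames, as the previous subsection shows, so its proof must use that $\mathbf P$ is square. The rotations split $\mathbf H$ and $\mathbf P$ into $m$ blocks. They determine only the modulus of the determinant of each block of $\mathbf P$, while a reflection also determines its square. The entries of $\mathbf P$ then have to account for many independent square roots, and a small number of entries cannot do so.

\begin{proposition}\label{prop:arith}
There is $n_0(k)$ such that if $n\ge n_0(k)$ and $m\ge8$ is a power of two dividing $n$, then the matrix $\mathbf P$ of any $D_m$-invariant orthonormal basis has at least $m^2/4$ non-zero entries. Consequently, $\sigma_*(D_m)\ge m^2/(4n)$.
\end{proposition}

\subsection{The optimal rates}

\begin{theorem}\label{thm:main}
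Fix $k\ge1$ and an odd $\nu\ge1$. Let $n=\nu2^N$ with $N\ge N_0(k,\nu)$, and let $m$ divide $n$.
\begin{itemize}
\item[1)] If $n/m$ is even, then
$$
\tfrac12\max\Big\{k\log_2n,\ \sqrt{km/\nu}\Big\}\le\sigma_*(C_m)\le2k\log_2n+6\sqrt{\nu km}.
$$
\item[2)] There is $c=c(k,\nu)\ge1$ such that for every $m$,
$$
c^{-1}\Big(\log n+\sqrt m+\frac{m^2}n\Big)\le\sigma_*(D_m)\le c\Big(\log n+\sqrt m+\frac{m^2}n\Big).
$$
\end{itemize}
\end{theorem}

For $n=2^N$, the two bounds in 1) differ by at most an absolute factor, so they also give the correct dependence on the degree. Table~\ref{tab:comp} compares the rates.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}\toprule
\bf Symmetry & \bf Simple symmetrization & \bf Optimal basis\\ \midrule
one reflection & $\log n$ & $\log n$\\
$C_m$, $n/m$ even & $\log n+m$ & $\log n+\sqrt m$\\
$D_m$ & $\log n+m$ & $\log n+\sqrt m+m^2/n$\\
even shifts & $n$ & $\sqrt n$\\
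even shifts and a reflection & $n$ & $n$\\ \bottomrule
\end{tabular}
\caption{Orders of the total support for $n=\nu2^N$ with $k,\nu$ fixed. The middle column lists the upper bounds given by \eqref{eq:simple} and by L\"owdin's method.}
\label{tab:comp}
\end{table}

\begin{remark}
We do not determine $\sigma_*(C_m)$ for odd $n/m$. For $n=2^N$ this is the case $m=n$, where we know only that the order lies between $\sqrt n$ and $n$. For the shifts of a single generator, Propositions~\ref{prop:sqrt} and~\ref{prop:arith} give the order $n$ if the generator has a connected support, or if it is even or odd about a knot or the midpoint of a cell.
\end{remark}

\begin{remark}
All results concern exact orthogonality and not the partially orthogonalized splinets of \cite{LNP}. The threshold $n_0(k)$ comes from the Subspace Theorem, so our proof gives no effective value of $N_0$ in part 2). Part 1) does not depend on that theorem.
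\end{remark}

\section{Proofs and auxiliary results}\label{sec:proofs}

\subsection{The constructions}

\begin{proof}[Proof of Proposition~\ref{prop:half}]
Replacing $z$ by $-z$ if necessary, assume that $\mu_j<0$. With $y=z+1/z$ we have $q(z)=Q(y)$, where $Q$ is a positive multiple of $\prod_j(y+y_j)$ and the numbers $y_j=|\mu_j|+1/|\mu_j|>2$ are distinct. Let $T$ be the polynomial of degree less than $k$ that interpolates $2/Q$ at $y_1,\dots,y_k$. The polynomial $Q(y)T(y)+Q(-y)T(-y)-2$ has degree less than $2k$ and vanishes at all $\pm y_j$, so it is zero.

In Newton's form
$$
T(y)=\sum_{i=0}^{k-1}[y_1,\dots,y_{i+1}]\frac2Q\cdot\prod_{j=1}^i(y-y_j),
$$
the $i$th divided difference has the sign $(-1)^i$, because $(-1)^i(1/Q)^{(i)}>0$ on $(0,\infty)$. For $y\in[-2,2]$ the product has the same sign. Thus $T(z+1/z)$ is positive on the unit circle, and we take for $u$ its Fej\'er--Riesz factor.
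\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Put $\vartheta=(1+\theta)/2$. The constants in this proof depend only on $k$ and $\theta$.

{\it The block.} On the unit circle, $(1-\theta)^k\le|\rho|<2^k$. Hence there is a real polynomial $A$ of degree at most $k$ with $AA^*=1-4^{-k}\rho\rho^*$. For some constant $\delta>0$ it satisfies
\begin{equation}\label{eq:A}
|A(z)|\le1-\delta\quad(|z|\le1),\qquad A(\mu_j)A(1/\mu_j)=1\quad(1\le j\le k).
\end{equation}
Let $\alpha^\circ$ be the sum of the first $a$ terms of the Taylor series of $A/\rho$ at zero. The polynomial $A-\rho\alpha^\circ$ is divisible by $z^a$ and has degree less than $a+k$, so
$$
\rho\alpha^\circ=A-z^aR,\qquad \deg R<k,\qquad R(1/\mu_j)=\mu_j^aA(1/\mu_j).
$$
By Cauchy's estimate on $|z|=1/\vartheta$, the $i$th Taylor coefficient of $A/\rho$ is $O(\vartheta^i)$. As $z^aR=\rho\,(A/\rho-\alpha^\circ)$, the coefficients of $R$ are $O(\vartheta^a)$.

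{\it Freezing $z^a$.} For $|w|=1$, let $\alpha_w$ be the polynomial of degree less than $k$ that interpolates
$$
\Phi_w(z)=\frac1{\rho(z)}\Big(wR(z)+\frac{\bar wz^aA(z)}{1-\bar wz^a}\Big)
$$
at $\mu_1,\dots,\mu_k$. The function $\Phi_w$ is analytic in the open unit disc and is $O(\vartheta^a)$ on $|z|=\vartheta$. Therefore its divided differences
$$
[\mu_1,\dots,\mu_r]\Phi_w=\frac1{2\pi \mathrm i}\oint_{|z|=\vartheta}\frac{\Phi_w(z)\,dz}{(z-\mu_1)\cdots(z-\mu_r)}
$$
are $O(\vartheta^a)$, however close the $\mu_j$ are to each other, and so are the coefficients of $\alpha_w$. Put
$$
A_w=A-wR+\rho\alpha_w .
$$
This polynomial has degree less than $2k$. By \eqref{eq:A}, there is $a_0$ such that $|A_w|<1$ on the unit circle for all $a\ge a_0$ and all $w$. Let $K_w$ be the Fej\'er--Riesz factor of $1-A_wA_w^*$, so that $\deg K_w<2k$.

The choice of $\alpha_w$ gives
$$
A_w(1/\mu_j)=A(1/\mu_j)(1-w\mu_j^a),\qquad
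A_w^*(1/\mu_j)=\overline{A_w(\mu_j)}=\frac{A(\mu_j)}{1-w\mu_j^a}.
$$
By \eqref{eq:A}, the product of these two numbers is one. Hence $K_wK_w^*$ vanishes at $1/\mu_j$. Since $K_w^*(1/\mu_j)=\overline{K_w(\mu_j)}\ne0$, we get $K_w(1/\mu_j)=0$ for every $j$. Thus $K_w=\rho\beta_w$ for a polynomial $\beta_w$ of degree less than $k$.

{\it The comb.} For $w^b=1$ let $\chi_w(z)=b^{-1}\sum_{i=0}^{b-1}\bar w^{\,i}z^{ai}$, and define
$$
\alpha=\alpha^\circ+\sum_{w^b=1}\chi_w\alpha_w,\qquad \beta=\sum_{w^b=1}\chi_w\beta_w .
$$
Replacing $w$ by $\bar w$ conjugates the coefficients of $\chi_w$ and $\alpha_w$ and, by the uniqueness of $K_w$, those of $\beta_w$. So $\alpha$ and $\beta$ are real. The claims on the exponents can be read from these formulas and from $\rho\alpha=A-z^aR+\sum_w\chi_w\rho\alpha_w$.

Finally, let $z^m=1$ and $w=z^a$. Then $\chi_w(z)=1$ and $\chi_{w'}(z)=0$ for $w'\ne w$. Hence $|\rho\alpha|^2+|\rho\beta|^2=|A_w|^2+|K_w|^2=1$ at $z$.
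\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rot}]
Suppose that $[\phi_l,\phi_l]_{2^l}=q_l$. Since $q_l(z)q_l(-z)=q_{l+1}(z^2)$, we have
\begin{align*}
(v_lu_l^*q_l)(z)&=z^{2k-1}u_l^*(z)u_l^*(-z)\,q_{l+1}(z^2),\\
(v_lv_l^*q_l)(z)&=(q_lu_lu_l^*)(-z)\,q_{l+1}(z^2).
\end{align*}
The first function is odd. By \eqref{eq:bracket} and Proposition~\ref{prop:half}, the brackets with the step $2^{l+1}$ are
$$
[\psi_{l+1},\psi_{l+1}]=1,\qquad[\phi_{l+1},\psi_{l+1}]=0,\qquad[\phi_{l+1},\phi_{l+1}]=q_{l+1}.
$$
By induction, this holds for all $l<s$. For the step $L$, Proposition~\ref{prop:two} now gives
$$
[f_1,f_1]=[f_2,f_2]=|\rho|^2(|\alpha|^2+|\beta|^2)=1,\qquad
[f_1,f_2]=\alpha\beta^*\rho\rho^*-(\rho\beta)^*\rho\alpha=0 .
$$
For $l<s$, the elements of $\mathcal F$ from the levels above $l$ lie in the span of the shifts of $\phi_l$ by the multiples of $2^l$, and so they are orthogonal to those from the level $l$. Thus $\mathcal F$ is orthonormal. It has $\sum_{l=1}^{s-1}n/2^l+2n/2^s=n$ elements, and $C_m$ permutes them freely.

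The polynomials $u_l$ and $v_l$ have degrees at most $k-1$ and $3k-1$, and $k+1\le3k-1$. By induction, with all intervals taken modulo $n$,
\begin{equation}\label{eq:supp}
\operatorname{supp}\phi_l\subset[0,(3k-1)2^l],\qquad\operatorname{supp}\psi_l\subset[0,(2k-1)2^l].
\end{equation}
Each level $l<s$ therefore contributes at most $2k-1$ to $\sigma(\mathcal F)$. By \eqref{eq:supp} and the location of the exponents in Proposition~\ref{prop:two},
\begin{equation}\label{eq:teeth}
\operatorname{supp}f_2\subset E,\qquad\operatorname{supp}f_1\subset E\cup[0,aL],\qquad E=aL\mathbb Z+[0,(4k-2)L].
\end{equation}
The set $E$ is a union of $b$ intervals of length less than $4kL$. So the $2m$ shifts of $f_1$ and $f_2$ contribute at most $a+8kb$.

For the last claim, let $a$ be the power of two with $x=a/\sqrt{km}\in[2,4)$. If $m=\nu2^j$ is large, then $a\ge a_0$ and $a$ divides $m$. Moreover, $a+8kb=(x+8/x)\sqrt{km}\le6\sqrt{km}$.
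\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dih}]
Let $L=2^s$ and let $L_0\ge2k+4$ be a constant, depending only on $k$, to be chosen below. If $L<L_0$, then $\sigma_*(D_m)\le n\le L_0^2m^2/n$. If $L\ge L_0$ and $m\le\max\{m_0,2k\}$, we use \eqref{eq:simple}. In the remaining case we keep the notation of Section~\ref{subsec:simple} and modify its Step~3.

{\it A sparse frame for $\mathcal W$.} The projection $\Pi$ commutes with $D_m$. Its kernel is the orthogonal sum of subspaces supported on single mirror arcs, so $\Pi f$ vanishes on each mirror arc on which $f$ vanishes. Write $v\otimes v$ for the operator $\langle\cdot,v\rangle v$. The basis $\mathcal F$ of Proposition~\ref{prop:rot} satisfies $\sum_{f\in\mathcal F}\Pi f\otimes\Pi f=\Pi$.

By \eqref{eq:supp}, the $C_m$-orbits in $\mathcal F$ are represented by $f_1$, $f_2$ and splines supported in $[0,2kL]$. By \eqref{eq:teeth}, $\Pi f_1$ and $\Pi f_2$ live on $O(\sqrt m)$ mirror arcs. The projections of the other representatives lie in the space $\mathcal W_0$ spanned by those $\Pi B_i$ for which $B_i$ is supported in $[0,2kL]$ and crosses a fixed point. This space lives on $O(1)$ mirror arcs and has dimension at most $(k+1)(4k+1)$. By the spectral theorem, the sum of $\Pi f\otimes\Pi f$ over these representatives is a sum of $\dim\mathcal W_0$ terms $v\otimes v$ with $v\in\mathcal W_0$.

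We have thus found $w_1,\dots,w_t\in\mathcal W$, with $t\le2+(k+1)(4k+1)$ and $\|w_i\|_0=O(L\sqrt m)$, such that $\sum_{\gamma\in C_m}\sum_i\gamma w_i\otimes\gamma w_i=\Pi$. Conjugating by a reflection and averaging, we obtain
\begin{equation}\label{eq:frame}
\frac12\sum_{\gamma\in D_m}\sum_{i=1}^t\gamma w_i\otimes\gamma w_i=\Pi .
\end{equation}

{\it The dilation.} Choose $L_0$ so large that Step 1 of Section~\ref{subsec:simple} produces at least $t$ splines $e_1,\dots,e_t$ with $\|e_i\|_0\le2k+1$. The $2mt$ splines $\gamma e_i$, $\gamma\in D_m$, are orthonormal. Their span $\mathcal E$ is orthogonal to $\mathcal W$, and every $e\in\mathcal E$ has $\|e\|_0=O(m)$. Define $F:\mathcal E\to\mathcal W$ by $F\gamma e_i=\gamma w_i/\sqrt2$. This map commutes with $D_m$, and $FF^*=I$ by \eqref{eq:frame}. Consequently
$$
U=\begin{bmatrix}0&F\\F^*&I-F^*F\end{bmatrix}
$$
is self-adjoint on $\mathcal W\oplus\mathcal E$, commutes with $D_m$, and satisfies $U^2=I$. In particular, it is orthogonal.

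Take the basis of Section~\ref{subsec:simple} and apply $U$ to its $O(m)$ elements that span $\mathcal W\oplus\mathcal E$. The result is again a $D_m$-invariant orthonormal basis. The unchanged elements contribute $O(\log n)$ to its total support. Each new element lies in $\mathcal E$ or in some $\gamma w_i/\sqrt2+\mathcal E$. So the new elements contribute $O\big(m(m+L\sqrt m)/n\big)=O(m^2/n+\sqrt m)$.
\end{proof}

\subsection{The bounds based on ranks}

The entries of $\mathbf H^{-1}=[g_{i-j}]$ are $g_d=n^{-1}\sum_{x^n=1}x^d/h(x)$. For $-k<d<n+k$, the function $x^{d-1}/\big(h(x)(x^n-1)\big)$ is regular at zero and is $O(|x|^{-2})$ at infinity. Its residues therefore sum to zero, which gives
$$
g_d=\sum_{\mu\in\Lambda}c_\mu\mu^d,\qquad c_\mu=\frac1{\mu h'(\mu)(1-\mu^n)}\ne0 .
$$
Let $\mathbf V_\mu=[\mu^{i-i'}]_{i,i'=0}^k$. Since $\mathbf P\mathbf P^\top=\mathbf H^{-1}$, every orthonormal basis satisfies, for all $j$ and $0<d<n$,
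\begin{equation}\label{eq:G}
\sum_{f\in\mathcal F}\mathbf p_{j+d}(f)\,\mathbf p_j(f)^\top=\mathbf G_d,\qquad\text{where }\ \mathbf G_d=\sum_{\mu\in\Lambda}c_\mu\mu^d\,\mathbf V_\mu .
\end{equation}
We recall that a sum of $t$ real exponentials that is not identically zero has fewer than $t$ real zeros.

\begin{lemma}\label{lem:rank}
If the real numbers $b_\mu$, $\mu\in\Lambda$, are non-zero, then $\sum_\mu b_\mu\mu^d\mathbf V_\mu$ is singular for fewer than $4^k$ integers $d$.
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, for any scalars $x_\mu$,
\begin{equation}\label{eq:CB}
\det\sum_{\mu\in\Lambda}x_\mu\mathbf V_\mu=\sum_{J\subset\Lambda,\ |J|=k+1}V_J\prod_{\mu\in J}x_\mu ,
\end{equation}
where $V_J\ne0$ is a product of two Vandermonde determinants. Put $x_\mu=b_\mu\mu^d$. As all $\mu$ are negative, the determinant is, up to sign, a sum of at most $4^k$ exponentials in $d$ with the bases $\prod_{\mu\in J}|\mu|$. The largest base occurs for exactly one $J$, so the sum is not identically zero.
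\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Let $\ell\in\{1,2,4,\dots,2^{N-1}\}$ and $r=n/(2\ell)$. Each class of cells modulo $\ell$ is the union of two classes modulo $2\ell$. We say that $f$ {\it branches} at the class if its support contains cells from both. The classes form a binary tree, so $f$ branches at fewer than $\|f\|_0$ of them.

Fix a class modulo $\ell$ and stack the vectors $\mathbf p_j(f)$ over each of its two subclasses. By \eqref{eq:local} and \eqref{eq:G}, the block circulant with the blocks $\mathbf G_{\ell+2\ell j}$, $0\le j<r$, is a sum of rank one matrices, one for each $f$ that branches at the class. This circulant is similar to the direct sum of the matrices
$$
\sum_{j=0}^{r-1}\mathbf G_{\ell+2\ell j}\,\omega^j=\sum_{\mu\in\Lambda}\frac{c_\mu(1-\mu^n)\mu^\ell}{1-\mu^{2\ell}\omega}\,\mathbf V_\mu,\qquad\omega^r=1 .
$$
By \eqref{eq:CB}, the determinant of the right-hand side, multiplied by $\prod_\mu(1-\mu^{2\ell}\omega)$, is a polynomial in $\omega$ of degree less than $k$. By Lemma~\ref{lem:rank}, its value at $\omega=0$ is non-zero for at least $N-4^k$ of our values of $\ell$.

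For each such $\ell$ the circulant has rank at least $(k+1)(r-k)$. The $\ell$ classes modulo $\ell$ then account for at least $(k+1)(n/2-k\ell)$ branchings. The sum of all values of $\ell$ is less than $n$, so
$n\sigma(\mathcal F)\ge(k+1)\big((N-4^k)n/2-kn\big)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sqrt}]
Write $\sigma=\sigma(\mathcal F)$, let $\eta\in C_m$ be the half-turn, and put $f^-=f-\eta f$. Consider the stabilizer of $\{f,-f\}$ in $C_m$ for $f\in\mathcal F$. If its order is at least four, it contains the quarter-turn, whose square $\eta$ fixes $f$, and so $f^-=0$. If its order is two, then $\|f^-\|_0\le\|f\|_0$ and $\mathcal F$ contains $m/2$ shifts of $\pm f$. If it is trivial, then $\|f^-\|_0\le2\|f\|_0$ and $\mathcal F$ contains $m$ such shifts. In all cases,
$$
\|f^-\|_0\le2n\sigma/m .
$$
For $0<d<n/2$, formula \eqref{eq:G} gives
$$
\sum_{f\in\mathcal F}\mathbf p_{j+d}(f^-)\,\mathbf p_j(f)^\top=\mathbf G_d-\mathbf G_{d+n/2}=\sum_{\mu\in\Lambda}c_\mu(1-\mu^{n/2})\mu^d\,\mathbf V_\mu .
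$$
Adding $n/2$ to $d$ only changes the sign of the left-hand side. By Lemma~\ref{lem:rank}, that side has rank $k+1$ for at least $n-2\cdot4^k\ge n/2$ residues $d$ modulo $n$. For such a $d$ and any $j$, at least $k+1$ elements of $\mathcal F$ satisfy both $I_j\subset\operatorname{supp}f$ and $I_{j+d}\subset\operatorname{supp}f^-$. Counting the pairs of cells, we get
$$
(k+1)\frac{n^2}2\le\sum_{f\in\mathcal F}\|f\|_0\,\|f^-\|_0\le\frac{2n^2\sigma^2}m,
$$
which is the first claim.

One such $d$ lies in $[n/8,n/4]$. Hence there is $f\in\mathcal F$ with $f^-\ne0$ whose support contains $I_0$ and one of the cells $I_d$, $I_{d+n/2}$. If this support is connected, then $\|f\|_0\ge n/8$. As $\mathcal F$ contains at least $m/2$ shifts of $\pm f$, we obtain $\sigma\ge m/16$.
\end{proof}

\subsection{The arithmetic bound}

The first lemma is a standard consequence of B\'ezout's inequality, see \cite{Heintz}.

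\begin{lemma}\label{lem:bezout}
If a system of polynomial equations of degree at most two, with rational coefficients and $S$ unknowns, has a complex solution, then it has a solution in a number field of degree at most $2^S$.
\end{lemma}

\begin{proof}
If the set of complex solutions is infinite, some coordinate takes infinitely many values on it. These values form a constructible, hence cofinite, subset of $\mathbb C$, so we can fix that coordinate at a rational value. After at most $S$ such steps the set of solutions is finite and non-empty. By B\'ezout's inequality it has at most $2^S$ points. It is invariant under all automorphisms of $\mathbb C$, so the coordinates of any of its points generate a number field of degree at most $2^S$.
\end{proof}

For the second lemma we need Schmidt's Subspace Theorem, see \cite[Section 7.2]{BG}, in the following form. Let $\mathbb F\subset\mathbb R$ be a totally real number field. For each embedding $v:\mathbb F\to\mathbb R$, let $\ell_{v,0},\dots,\ell_{v,t}$ be linearly independent linear forms in $t+1$ variables with real algebraic coefficients. Then, for any $\epsilon>0$, the non-zero vectors $\mathbf x=(x_0,\dots,x_t)$ of algebraic integers of $\mathbb F$ that satisfy
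\begin{equation}\label{eq:subspace}
\prod_v\prod_{i=0}^t|\ell_{v,i}(v\mathbf x)|\le\Big(\max_{v,i}|vx_i|\Big)^{-\epsilon}
\end{equation}
lie in finitely many proper subspaces of $\mathbb F^{t+1}$. We apply it in the manner of \cite{CZ}; see also \cite{Bilu}.

\begin{lemma}\label{lem:square}
For all sufficiently large even $M$, the positive integer $R_M=\prod_{j=1}^k(\lambda_j^M+\lambda_j^{-M})$ is neither a square nor twice a square.
\end{lemma}

\begin{proof}
The number $R_M$ is an algebraic integer fixed by all conjugations, so it is an integer. Suppose that, for a fixed $e\in\{1,2\}$ and infinitely many positive integers $u$, we have $eR_{2u}=y_u^2$ with a positive integer $y_u$. With $\Theta=\prod_j|\lambda_j|^{-1}>1$,
$$
y_u=\sqrt e\,\Theta^u\prod_{j=1}^k\big(1+\lambda_j^{4u}\big)^{1/2}.
$$
The field $\mathbb F=\mathbb Q(\sqrt2,\lambda_1,\dots,\lambda_k)$ is totally real. Let $d$ be its degree. Truncating the binomial series at a fixed high order, we find distinct positive units $\omega_1,\dots,\omega_t$ of $\mathbb F$ and $b_1,\dots,b_t\in\mathbb F$ such that
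$$
y_u-\sum_{i=1}^tb_i\omega_i^u=O(\Theta^{-du}).
$$
Take $\mathbf x=(y_u,\omega_1^u,\dots,\omega_t^u)$. Let $\ell_{v,i}=x_i$, except that $\ell_{v,0}=x_0-\sum_ib_ix_i$ for the identity embedding. Units have norm $\pm1$, so the left-hand side of \eqref{eq:subspace} is $O(\Theta^{-du}y_u^{d-1})=O(\Theta^{-u})$. The maximum on the right-hand side grows at most exponentially in $u$. Hence \eqref{eq:subspace} holds for some $\epsilon>0$ and all our large $u$.

It follows that one non-trivial relation $c_0y_u=\sum_ic_i\omega_i^u$, with $c_i\in\mathbb F$, holds for infinitely many $u$. A non-zero sum of real exponentials has finitely many real zeros, so $c_0\ne0$, and we may take $c_0=1$. For the same reason, with $\theta_j=-\log|\lambda_j|$, the equality
$$
e\prod_{j=1}^k2\cosh(2\theta_ju)=\Big(\sum_{i=1}^tc_i\omega_i^u\Big)^2
$$
holds for all real $u$, and thus for all complex $u$. But $0<\theta_1<\dots<\theta_k$, so the left-hand side has a simple zero at $u=\pi\mathrm i/(4\theta_k)$. This is impossible for the square of an entire function.
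\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:arith}]
Let $L=n/m$, let $\tau$ be the rotation by $L$, and let $\kappa\in D_m$ be a reflection. Denote by $\pi(\gamma)$ and $\varepsilon(\gamma)$ the matrices of $\gamma\in D_m$ in the $B$-spline basis and in the given orthonormal basis. Both are signed permutation matrices, $\pi(\gamma)$ commutes with $\mathbf H$, and $\pi(\gamma)\mathbf P=\mathbf P\varepsilon(\gamma)$. In particular, rows of $\mathbf P$ that are $L$ apart are signed permutations of each other. Thus $\mathbf P$ has $mS$ non-zero entries, where $S$ is their number in the first $L$ rows. We have to show that $S\ge m/4$.

{\it A solution of small degree.} Consider the complex matrices $\mathbf X$ that vanish wherever $\mathbf P$ does and satisfy
\begin{equation}\label{eq:system}
\mathbf X^\top\mathbf H\mathbf X=\mathbf I,\qquad\pi(\gamma)\mathbf X=\mathbf X\varepsilon(\gamma)\quad(\gamma\in D_m).
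\end{equation}
The equation for $\gamma=\tau$ expresses $\mathbf X$ linearly through $S$ of its entries. So this is a rational system of degree two in $S$ unknowns, and $\mathbf P$ solves it. By Lemma~\ref{lem:bezout}, it has a solution $\mathbf X$ whose entries generate a field of degree at most $2^S$. Let $\Omega$ be the field generated over $\mathbb Q$ by the roots of unity of order $2m$. Then
\begin{equation}\label{eq:degree}
[\Omega(\mathbf X):\Omega]\le2^S .
\end{equation}

{\it Forced square roots.} For a primitive $m$th root of unity $\zeta$, put
$$
\Delta(\zeta)=\prod_{x^L=\zeta}h(x).
$$
This is the determinant of $\mathbf H$ on the $\zeta$-eigenspace of $\pi(\tau)$. It is a positive element of $\mathbb Q(\zeta)$, and $\Delta(\bar\zeta)=\Delta(\zeta)$. We claim that it is a square in $\Omega(\mathbf X)$.

Each cycle of the signed permutation $\varepsilon(\tau)$ supports at most one $\zeta$-eigenvector, up to scaling. We scale it so that its entries on the cycle are $m$th roots of unity. These vectors form a basis of the $\zeta$-eigenspace, and we collect them as the columns of $\mathbf U_\varepsilon$.

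Since $\kappa\tau\kappa=\tau^{-1}$, the matrix $\varepsilon(\kappa)$ permutes the cycles and maps the $\zeta$-eigenspace onto the $\bar\zeta$-eigenspace. It therefore sends each column of $\mathbf U_\varepsilon$ to the complex conjugate of a column, multiplied by an $m$th root of unity. Consequently, $\mathbf U_\varepsilon^\top\varepsilon(\kappa)\mathbf U_\varepsilon$ has exactly one non-zero entry in each row and column. That entry is an $m$th root of unity times the length of a cycle, which is a power of two. As $\Omega$ contains $\sqrt{-1}$, $\sqrt2$ and $\sqrt\zeta$, the determinant of this matrix is a non-zero square in $\Omega$. The same argument applies to $\pi$ and defines $\mathbf U_\pi$.

By \eqref{eq:system}, $\mathbf X$ is invertible and $\mathbf X\mathbf U_\varepsilon=\mathbf U_\pi\mathbf Y$ for a square matrix $\mathbf Y$ over $\Omega(\mathbf X)$. Also $\mathbf H\mathbf U_\pi=\mathbf U_\pi\mathbf H_\zeta$ with $\det\mathbf H_\zeta=\Delta(\zeta)$. Hence
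$$
\mathbf U_\varepsilon^\top\varepsilon(\kappa)\mathbf U_\varepsilon
=\mathbf U_\varepsilon^\top\mathbf X^\top\mathbf H\mathbf X\varepsilon(\kappa)\mathbf U_\varepsilon
=\mathbf Y^\top\big(\mathbf U_\pi^\top\pi(\kappa)\mathbf U_\pi\big)\mathbf H_\zeta\mathbf Y .
$$
Taking determinants proves the claim.

{\it Independence of the square roots.} There are $m/4$ pairs $\{\zeta,\bar\zeta\}$ of primitive $m$th roots of unity. Let $\mathcal J$ be the family of those sets of pairs for which the product of the numbers $\Delta(\zeta)$, one for each pair, is a square in $\Omega$. It is a group under symmetric difference, so its size is a power of two. The Galois group of $\Omega$ over $\mathbb Q$ is a $2$-group that acts on $\mathcal J$ and fixes the empty set.

Suppose that $\mathcal J\ne\{\emptyset\}$. Then the number of fixed points is even, so some non-empty set in $\mathcal J$ is fixed. The Galois group is transitive on the pairs, so this is the set of all pairs. Let $\mathcal N>0$ be the corresponding product and let $M=n/4$, which is even. By \eqref{eq:h},
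$$
\mathcal N^2=\prod_{x^{2M}=-1}h(x)=\frac1{((2k+1)!)^{2M}}\prod_{j=1}^k\frac{(1+\lambda_j^{2M})^2}{\lambda_j^{2M}},
$$
that is, $\mathcal N=R_M/((2k+1)!)^M$. Thus $\sqrt{R_M}\in\Omega$. The only real quadratic subfield of $\Omega$ is $\mathbb Q(\sqrt2)$, so $R_M$ is a square or twice a square. For $n\ge n_0(k)$ this contradicts Lemma~\ref{lem:square}.

Hence $\mathcal J=\{\emptyset\}$. By Kummer theory, the $m/4$ numbers $\sqrt{\Delta(\zeta)}$ generate an extension of $\Omega$ of degree $2^{m/4}$. It is contained in $\Omega(\mathbf X)$, and \eqref{eq:degree} gives $S\ge m/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $2^j$ be the largest power of two dividing $m$. Then $C_{2^j}\subset C_m\subset C_{\nu2^j}$, the orders of the outer groups lie between $m/\nu$ and $\nu m$, and the inclusions persist when a reflection is adjoined.

For the lower bounds, Proposition~\ref{prop:log} gives $\sigma_*\ge\frac k2\log_2n$ for every group once $N$ is large. If $j\le2$, this dominates the other terms. If $j\ge3$, apply Proposition~\ref{prop:sqrt} to $C_{2^j}$ and Proposition~\ref{prop:arith} to $D_{2^j}$.

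The upper bound in 2) is Proposition~\ref{prop:dih} for $D_{\nu2^j}$. In 1) we have $s=N-j\ge1$. If $\nu2^j\ge m_0$, the bound follows from Proposition~\ref{prop:rot} for $C_{\nu2^j}$. Otherwise we apply that proposition to the smallest group $C_{\nu2^i}$ with $\nu2^i\ge m_0$. It yields $(2k-1)N+O(1)$, which is at most $2k\log_2n$ for large $N$.
\end{proof}

\end{document}
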